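# DISTRIBUTED LEARNING OF PURE APPROXIMATE EQUILIBRIA IN ROUTING GAMES WITH ARBITRARY LATENCIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Barth, Bournez, Boussaton and Cohen showed that, in weighted routing games with affine latencies, the differential equation approximating the Linear Reward-Inaction algorithm converges to Nash equilibria. We treat all continuous nondecreasing latencies, for which the game in general has no potential. We also treat the algorithm itself, with a constant step and over an infinite horizon. If every player is small, then with high probability the play becomes an $\varepsilon$-Nash equilibrium, remains one forever, and converges to a pure profile. For affine latencies, and for smooth latencies with positive slopes, $\varepsilon$ is proportional to the largest weight. Two examples show that this order is optimal, both for the algorithm and for the differential equation.

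*Keywords:* learning algorithm, approximate Nash equilibria, weighted congestion games, constant step size, replicator equation

## 1. Introduction

Users of a road or communication network often know nothing about it except the delays that they have experienced. Wardrop's model [21] predicts that traffic nevertheless settles on fastest paths. We ask whether a simple learning rule produces this outcome when there are $N$ users, each routing an unsplittable share of the traffic.

The rule is the Linear Reward-Inaction algorithm. Each player draws a path at random and observes its latency. The player then raises the probability of that path by an amount proportional to a step $b$.

In [1], Barth, Bournez, Boussaton and Cohen study this rule for affine latencies. They let $b\to0$ to obtain a replicator equation, and their main theorem is that this equation converges to mixed Nash equilibria. Two questions remain. First, the proof needs a potential function, and they show that none of the required form exists for quadratic latencies. Second, the equation approximates the algorithm only on bounded intervals of rescaled time, so it does not say where the algorithm ends.

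Theorem 3 answers both questions. Fix any network with continuous nondecreasing latencies and an accuracy $\varepsilon$. Suppose that the largest weight $w$ is small enough, and start from any fully mixed profile. Then, with probability at least $1-MN^3e^{-\kappa/b}$, the profile is an $\varepsilon$-Nash equilibrium **at every round after $T/b$**, and its limit is **pure**. The constants $T,M,\kappa$ do not depend on the number of players.

For a class of networks that we call regular, which contains all affine networks, the accuracy is $\varepsilon=Cw$ for any weights, with $C$ depending only on the network. An error of order $w$ cannot be avoided. Already on two affine links, the algorithm can end at a profile with Nash gap $w/4$, with probability tending to one as $b\to0$. The exact convergence in [1] therefore does not pass from the equation to the algorithm. With one quadratic latency, the equation itself can keep returning to a gap above $w/50$.

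Our approach keeps a single property of the dynamics: almost no traffic moves from a path to a clearly slower one. We prove that this property prevents a convex function from rising appreciably, however long the process runs.

## 2. Related Work

The algorithm and its replicator limit were studied for general games in [20]. Absorption of such learning models at pure profiles is classical [18]. In [5], Bournez and Cohen obtain time bounds for a variant in which one player updates at a time. They assume a multiaffine Lyapunov function, and they note that their martingale argument depends on the updates being sequential.

Much more is known for games with a potential. In [13], multiplicative updates are shown to approach weakly stable equilibria of congestion games, which are generically pure. In [19], the replicator equation is shown to converge pointwise in linear congestion games. In [7], exponential weights with bandit feedback and decreasing exploration are shown to converge almost surely in generic potential games. Polynomial bounds for other bandit algorithms appear in [9, 10]. In [17], last-iterate rates are obtained for unweighted symmetric games in which players observe edge loads. Weighted congestion games, however, are guaranteed a weighted potential only for affine or exponential latencies [11].

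General latencies have been treated for infinitesimal players, where a potential is again available. See [4] for time averages, and [14, 16] for the replicator equation and its approximations.

In [6], better-response, logit and fictitious play dynamics are studied in games close to a potential game. The error bound for better responses is proportional to the number of pure profiles. The preprint [23] gives last-iterate bandit guarantees in games with an approximate potential, for a proximal algorithm with adaptive steps. We know of no earlier infinite-horizon guarantee for the constant-step algorithm of [1] in weighted games with general latencies.

Theorem 2 below was suggested by the perceptron cycling theorem [3]. The idea of retaining only the signs of finitely many exchanges also appears in toric differential inclusions [8].

## 3. The Traffic Model

A *network* consists of a finite set $E$ of edges and finitely many commodities. Commodity $c$ has a demand $R_c>0$, with $\sum_cR_c=1$, and a nonempty set $\mathcal P_c$ of at most $m$ admissible paths. We regard a path as a set of edges labelled by its commodity.

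Each edge has a continuous nondecreasing latency $\ell_e:[0,1]\to\mathbb R^+$. We choose the unit of latency so that, for some $\rho\in(0,1)$,
$$\sum_{e\in P}\ell_e(1)\le1-\rho\qquad\text{for every path }P.$$

A flow $f=(f_P)\ge0$ is *feasible* if $\sum_{P\in\mathcal P_c}f_P=R_c$ for all $c$. Its loads are $x_e=\sum_{P\ni e}f_P$, and $X$ denotes the polytope of feasible load vectors. Put $\ell(x)=(\ell_e(x_e))_e$ and $\ell_P(x)=\sum_{e\in P}\ell_e(x_e)$. Norms $|\cdot|$ are Euclidean. Unless stated otherwise, constants in $O(\cdot)$ depend only on the network.

A *Wardrop equilibrium* is a feasible flow that uses only fastest paths in each commodity. Extend the latencies by constants outside $[0,1]$. The function
$$\Phi(x)=\sum_e\int_0^{x_e}\ell_e(y)\,dy$$
is convex with gradient $\ell$, and its minimizers on $X$ are the equilibrium loads [2]. Fix one of them, $x^*$, and put $\ell^*=\ell(x^*)$. Every minimizer has the latency vector $\ell^*$, because each summand of $\Phi$ must be affine on a segment joining two minimizers.

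Call a path *tight* if it is fastest in its commodity at $x^*$, and *slack* otherwise.

**Definition 3.1.** A network is **regular** if every $\ell_e$ has a Lipschitz derivative on $[0,1]$, and every edge of a tight path either has constant latency or satisfies $\ell_e'(x_e^*)>0$.

All affine networks are regular. So are all networks with $C^2$ latencies of positive derivative. Equilibrium path flows need not be unique, and tight paths may be unused.

### 3.1. *The Finite Game*

Player $i\in[N]$ belongs to one commodity and has a weight $w_i>0$. The weights in commodity $c$ sum to $R_c$. Put $w=\max_iw_i$. If the players choose the paths $a=(a_i)$, player $i$ receives the utility
$$r_i(a)=1-\sum_{e\in a_i}\ell_e\Big(\sum_{j:\,e\in a_j}w_j\Big)\in[\rho,1].$$

Let $K$ be the set of mixed profiles $Q=(q_{i,P})$. Write $h_{i,P}(Q)$ for the expected utility of player $i$ on path $P$, and put $\bar h_i=\sum_Pq_{i,P}h_{i,P}$. The mean flow is $f_P=\sum_iw_iq_{i,P}$, summed over the players of the commodity of $P$. Its load vector is denoted by $x(Q)$.

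**Definition 3.2.** The **Nash gap** of $Q$ is $\max_{i,P}\big(h_{i,P}(Q)-\bar h_i(Q)\big)$. A profile is an **$\varepsilon$-Nash equilibrium** if its gap is at most $\varepsilon$.

**Lemma 3.1.** *There is a function $\zeta$, depending only on the network, such that $\zeta(w)\to0$ as $w\to0$ and*
$$|h_{i,P}(Q)-1+\ell_P(x(Q))|\le\zeta(w)\qquad\text{for all }i,P,Q.$$
*In a regular network one can take $\zeta(w)=O(w)$.*

**Proof.** Given $a_i=P$, the random load $L_e$ has mean within $w$ of $x_e(Q)$ and variance at most $\sum_jw_j^2\le w$. Thus $\mathbb E(L_e-x_e)^2\le2w$. The first claim follows from Chebyshev's inequality and uniform continuity. For the second, take expectations in
$$\ell_e(L_e)=\ell_e(x_e)+\ell_e'(x_e)(L_e-x_e)+O\big((L_e-x_e)^2\big).\qquad\square$$

## 4. The Learning Algorithm

**Definition 4.1 (Linear Reward-Inaction [1, 20]).** Fix $0<b\le1/2$. At round $t=0,1,\dots$:

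1. The players independently draw paths $a_i(t)$ according to $q_i(t)$.
2. Player $i$ observes only $r_i(t)=r_i(a(t))$.
3. With $\mathbf e_P$ the unit vector of path $P$, player $i$ sets
$$q_i(t+1)=q_i(t)+b\,r_i(t)\big(\mathbf e_{a_i(t)}-q_i(t)\big).\tag{1}$$

We write $x(t)=x(Q(t))$. By [20] (see [1, Proposition 4.1]), for a fixed game, initial profile and $v\ge0$, the profile $Q(\lfloor v/b\rfloor)$ converges in probability, as $b\to0$, to the solution at time $v$ of
$$\dot q_{i,P}=q_{i,P}(h_{i,P}-\bar h_i).\tag{2}$$

### 4.1. *Duration of the play*

With a constant step, even very unlikely fluctuations occur if the players keep randomizing long enough. We therefore need a bound on the first time $\tau$ from which $a(t)$ is constant. A crude polynomial bound will do.

Put $\|Q-Q'\|=\frac12\sum_{i,P}|q_{i,P}-q'_{i,P}|$. The following coupling is standard for distance-diminishing models [18].

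**Lemma 4.1.** *Runs started at $Q$ and $Q'$ can be coupled so that their choices first differ at round $t$ with probability at most $(1-\rho b)^t\|Q-Q'\|$. Their distance does not increase while their choices agree.*

**Proof.** Couple the choices of each player maximally. The probability of a disagreement is at most the current distance. When all choices agree, so do the utilities, and (1) multiplies the distance by at most $1-\rho b$. □

The next proof uses the classical invariant volume of the replicator equation [22]. It combines forward and backward time in the spirit of [15].

**Lemma 4.2.** *Let $D\le Nm$ be the number of coordinates of $Q$. From every initial profile, $\mathbb E\tau=O((D/b)^3)$. In particular, $Q(t)$ converges almost surely to a pure profile.*

**Proof.** Let $S_a$ be the invertible affine map (1) associated with the choices $a$. Put
$$\pi_Q(a)=\prod_iq_{i,a_i},\qquad A(Q)=\sum_{i,P}q_{i,P}(1-q_{i,P}).$$

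*Step 1: a change of variables.* On the relative interior of $K$, let $\mu(dQ)=dQ/\prod_{i,P}q_{i,P}$. Here $dQ$ is Lebesgue measure after omitting one coordinate per player, and it does not depend on which ones are omitted. Omitting the coordinates $q_{i,a_i}$ gives
$$\pi_Q(a)\,\mu(dQ)=\prod_i\prod_{P\ne a_i}\frac{dq_{i,P}}{q_{i,P}}.\tag{3}$$
The map $S_a$ multiplies each remaining coordinate by a constant, so it preserves this expression. Hence, for fixed $a_0,\dots,a_{n-1}$ and $Q_{t+1}=S_{a_t}Q_t$,
$$\mu(dQ_0)\prod_{t<n}\pi_{Q_t}(a_t)=\mu(dQ_n)\prod_{t<n}\pi_{Q_{t+1}}(a_t).\tag{4}$$

*Step 2: a test function.* Let $\lambda=10/\rho^2$ and $\phi(y)=\cosh(\lambda/2)-\cosh(\lambda(y-\frac12))$. Choose $L=L(\rho)$ such that $0\le\phi(y)\le Ly(1-y)$ on $[0,1]$ and $|\phi'|\le L$ on $[-1,2]$. Define
$$\psi(Q)=4LDb+\sum_{i,P}\phi(q_{i,P}),\qquad\psi^\pm(Q)=\sum_a\pi_Q(a)\,\psi(S_a^{\pm1}Q).$$

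Consider a coordinate $y=q_{i,P}$ of $Q\in K$. The maps $S_a$ and $S_a^{-1}$ send it to $y+g\chi$ and $y-g'\chi$, where
$$\chi=\mathbf 1_{a_i=P}-y,\qquad g=br_i(a),\qquad g'=g/(1-g).$$
Both displacements are at most $2b$, so $\frac12\psi(Q)\le\psi(S_a^{\pm1}Q)\le2\psi(Q)$.

We have $0\le g'-g\le2b^2$. Under $\pi_Q$ we also have $\mathbb E|\chi|=2y(1-y)$ and $\mathbb E\chi^2=y(1-y)$. For $\sigma=\pm\lambda$, the inequality $e^s\ge1+s+\frac12\max(s,0)^2$ gives
$$\mathbb E\big[e^{\sigma g\chi}+e^{-\sigma g'\chi}-2\big]\ge\big(\tfrac12\lambda^2\rho^2-4\lambda\big)b^2y(1-y)\ge b^2y(1-y).$$
Multiply by $\frac12e^{\sigma(y-1/2)}$, and sum over both signs and all coordinates. This yields $\psi^++\psi^-\le2\psi-b^2A$. Wherever $A\ge\rho b/4$ we have $\psi\le17LDA/\rho$, and therefore
$$\sqrt{\psi^+\psi^-}\le e^{-\gamma}\psi,\qquad\gamma=\frac{\rho b^2}{34LD}.\tag{5}$$

*Step 3: approaching a pure profile.* Fix $Q\in K$, and let $Q^u$ be the uniform profile. Put $\theta=\rho b/(16D)$, $\beta=\theta/D$ and
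$$B=(1-2\theta)Q+\theta Q^u+\theta K.$$
Points of $B$ are within distance $\rho b/8$ of $Q$, and their coordinates are at least $\beta$. Comparison with Lebesgue measure gives $\mu(B)\ge\beta^D$.

After $n$ rounds, a run started in $B$ lies in the set $B_n$ where all coordinates are at least $\beta2^{-n}$. Summing (3) over the at most $2^D$ choices of $a$ gives $\mu(B_n)\le(2n+2\log(1/\beta))^D$.

Let $\nu$ be the measure on runs with initial measure $\mu|_B$, and set
$$U=\prod_{t<n}\frac{\psi(Q_{t+1})}{\psi^+(Q_t)},\qquad V=\prod_{t<n}\frac{\psi(Q_t)}{\psi^-(Q_{t+1})}.$$
Then $\int U\,d\nu=\mu(B)$. Using (4) and summing successively over $a_0,a_1,\dots$, we get $\int V\,d\nu\le\mu(B_n)$. Indeed, each sum is at most one, since discarding inadmissible predecessors only removes positive terms.

Let $\mathcal A$ be the event that $A(Q_t)\ge\rho b/4$ for all $0<t<n$. On $\mathcal A$, inequality (5) gives $\sqrt{UV}\ge\frac12e^{\gamma(n-1)}$. By Cauchy–Schwarz,
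$$\frac{\nu(\mathcal A)}{\mu(B)}\le2e^{-\gamma(n-1)}\Big(\frac{2n+2\log(1/\beta)}{\beta}\Big)^{D/2}.$$
This is at most $1/8$ for $n=\lceil C_\rho(D/b)^3\rceil$ with $C_\rho$ large. Hence $\mathcal A$ has probability at most $1/8$ from some $Q'\in B$.

Couple the runs from $Q$ and $Q'$ by Lemma 4.1. The probability that they ever disagree is at most $1/8$, and $A$ is $2$-Lipschitz for $\|\cdot\|$. So the run from $Q$ reaches $\{A\le\rho b/2\}$ within $n$ rounds with probability at least $3/4$. Since $Q$ was arbitrary, the mean hitting time of this set is at most $2n$.

*Step 4: staying there.* A profile $Q$ is within distance $A(Q)$ of a pure profile. When $A(Q)\le\rho b/2$, apply Lemma 4.1 to these two profiles. The first departure from the pure choices occurs $t$ rounds later with probability at most $\frac{\rho b}2(1-\rho b)^t$.

Thus with probability at least $1/2$ there is no departure. The time spent until a departure, counted as zero if there is none, has mean at most $1/(2\rho b)$. Restarting after each departure gives $\mathbb E\tau\le4n+1/(\rho b)$. □

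### 4.2. *Transfers between paths*

For two paths $P,P'$ of player $i$, define the net transfer from $P$ to $P'$ by
$$y_i^{P\to P'}(u)=b\,r_i(u)\big(\mathbf 1_{a_i(u)=P'}\,q_{i,P}(u)-\mathbf 1_{a_i(u)=P}\,q_{i,P'}(u)\big).$$
Let $Y_i^{P\to P'}(s,t)$ be its sum over $s\le u<t$. Transfers are antisymmetric in $P,P'$, and (1) gives
$$q_{i,P'}(t)-q_{i,P'}(s)=\sum_PY_i^{P\to P'}(s,t).\tag{6}$$

Fix $\xi,\eta\in(0,1)$. Divide time into *windows* $[t_j,t_{j+1}]$, where
$$t_0=0,\qquad t_{j+1}=t_j+\Big\lceil\frac{bt_j+2+\log(1/(\eta\xi))}{b\xi}\Big\rceil.$$
For each $k$ we have $bt_k\le T$, for a number $T=T(\xi,\eta,k)\ge1$ that does not depend on $b$.

For paths of the same commodity, say that $P$ *beats* $P'$ on $[s,t]$ if
$$\ell_{P'}(x(u))\ge\ell_P(x(u))+3\xi\qquad\text{for all }s\le u<t.$$

**Definition 4.2.** A run is **$k$-typical** if the following hold for every player $i$ and all paths $P,P'$ of that player.

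- **(T1)** For all $s\le t$, if $P$ beats $P'$ on $[s,t]$, then $Y_i^{P\to P'}(s,t)\le\xi$.
- **(T2)** For all $j<k$, if $P$ beats $P'$ on $[t_j,t_{j+1}]$, then $q_{i,P'}(t_{j+1})\le\xi$.

### 4.3. *Bounds on the fluctuations*

**Theorem 1.** *Suppose that $\zeta(w)\le\xi$ and that all coordinates of $Q(0)$ are at least $\eta$. Then the run is $k$-typical with probability at least $1-MN^3e^{-\kappa/b}$, where $M,\kappa>0$ depend only on the network and on $\xi,\eta,k$.*

**Proof.** By enlarging $M$, we may assume that $b$ is small in terms of these data.

*Property (T1).* Fix $i$, $P\ne P'$ and $s$. Conditionally on the past, a transfer $y=y_i^{P\to P'}(u)$ satisfies
$$|y|\le b,\qquad\mathbb Ey=b\,q_{i,P}q_{i,P'}(h_{i,P'}-h_{i,P}),\qquad\mathbb Ey^2\le b^2q_{i,P}q_{i,P'}.$$
While $P$ beats $P'$, Lemma 3.1 gives $h_{i,P'}-h_{i,P}\le-\xi$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we then have $\mathbb Ee^{\xi y/b}\le1$.

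So $\exp(\xi Y_i^{P\to P'}(s,t)/b)$, stopped when the latency inequality first fails, is a supermartingale. By the maximal inequality, (T1) fails for this $s$ and some $t$ with probability at most $e^{-\xi^2/b}$.

Let $H=\lceil e^{\xi^2/(2b)}\rceil$. By a union bound, Lemma 4.2 and Markov's inequality, we have both $\tau\le H$ and (T1) for all $s<2H$, except with probability
$$2HNm^2e^{-\xi^2/b}+O\big((Nm/b)^3/H\big).$$
If $\tau\le H$ and $s\ge2H$, a transfer can be positive only towards the final path of the player. Its total is then at most $(1-\rho b)^H\le\xi$. Hence (T1) holds for all $s$.

*Property (T2).* Up to time $t_k$, all coordinates are at least $\eta'=\eta e^{-2T}$. The relative increment $\theta_u=q_{i,P}(u+1)/q_{i,P}(u)-1$ has conditional mean $b(h_{i,P}-\bar h_i)$, and $|\theta_u|\le b/\eta'$. For small $b$,
$$\sum_{u<t_k}|\log(1+\theta_u)-\theta_u|\le Tb/\eta'^2\le\tfrac12.$$
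By the maximal Azuma–Hoeffding inequality, except with probability $2Nm\exp(-\eta'^2/(32Tb))$, we therefore have
$$\Big|\log\frac{q_{i,P}(t)}{q_{i,P}(0)}-b\sum_{u<t}(h_{i,P}-\bar h_i)(Q(u))\Big|\le1$$
for all $i$, $P$ and $t\le t_k$. If $P$ beats $P'$ on $[t_j,t_{j+1}]$, subtracting two such estimates gives
$$\log\frac{q_{i,P'}(t_{j+1})}{q_{i,P}(t_{j+1})}\le\log\frac1\eta+2+bt_j-b\xi(t_{j+1}-t_j)\le\log\xi.$$
This proves (T2). The exceptional probabilities add up to a bound of the stated form. □

## 5. Long-term behavior of the system

### 5.1. *Approximate descents*

Near a tie between two paths, a player may move in a direction that increases $\Phi$. Each such error is small, but we have no useful bound on their sum. The next theorem shows that they cannot accumulate.

Fix a convex $C^1$ function $\Psi$ on $\mathbb R^n$, a compact set $Z\subset\mathbb R^n$, and a finite set $\Delta\subset\mathbb R^n$ of directions.

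**Definition 5.1.** A finite or infinite sequence $z(t)$ in $Z$ is a **$\delta$-descent** if its steps have length at most $\delta$ and the following holds for all $p\in\mathbb R^n$ and $s\le t$. If
$$\langle\nabla\Psi(z(u)),d\rangle\ge\delta\quad\text{for all }s\le u<t\text{ and all }d\in\Delta\text{ with }\langle p,d\rangle>0,\tag{7}$$
then $\langle p,z(t)-z(s)\rangle\le\delta|p|$.

A $\delta$-descent is also a $\delta'$-descent for every $\delta'\ge\delta$, and so is each of its segments.

**Theorem 2.** *For every $\alpha>0$ there are $\delta>0$ and an integer $J$ such that every $\delta$-descent has the following properties.*

*(a) $\Psi(z(t))\le\Psi(z(s))+\alpha$ for all $s\le t$.*

*(b) Among any $J$ consecutive windows in its domain, there is one on which the values of $\nabla\Psi(z(\cdot))$ have diameter at most $2\alpha$.*

**Proof.** We begin with a claim. Consider finite $\delta_k$-descents with $\delta_k\to0$, whose first points converge to $z$ and whose last points converge to $z'$. Suppose that the maximum of $\Psi$ along the $k$-th descent is at most $\Psi(z')+o(1)$. Then
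$$\Psi(z)=\Psi(z')\quad\text{and}\quad\nabla\Psi(z)=\nabla\Psi(z').\tag{8}$$

To see this, put $p=\nabla\Psi(z')$. Since $\Delta$ is finite, there is $r>0$ such that $\langle p',d\rangle\ge r$ whenever $|p'-p|<r$, $d\in\Delta$ and $\langle p,d\rangle>0$. For large $k$, take the longest final segment of the $k$-th descent on which $|\nabla\Psi-p|<r$, and let $y_k$ be its first point. Along a subsequence, $y_k\to y$.

Condition (7) holds on this segment once $\delta_k\le r$. Hence $\langle p,z'-y\rangle\le0$. The hypothesis on the maximum and convexity give
$$\Psi(z')\ge\Psi(y)\ge\Psi(z')+\langle p,y-z'\rangle\ge\Psi(z').$$
Equality holds throughout. So $y$, like $z'$, minimizes $\Psi-\langle p,\cdot\rangle$ on $\mathbb R^n$, and $\nabla\Psi(y)=p$.

If infinitely many $y_k$ had a predecessor, these predecessors would converge to $y$ while satisfying $|\nabla\Psi-p|\ge r$. This is impossible. Thus $y=z$, which proves (8).

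Suppose that (a) fails for arbitrarily small $\delta$. Start each offending descent at time $s$, and stop it when $\Psi$ first exceeds $\Psi(z(s))+\alpha$. Its last point then maximizes $\Psi$ along it. A subsequence with convergent endpoints contradicts (8). This proves (a) for every $\alpha$.

Next we show that, for all small $\delta$ and all $s\le t$,
$$|\nabla\Psi(z(t))-\nabla\Psi(z(s))|\ge\alpha\quad\Longrightarrow\quad\Psi(z(t))\le\Psi(z(s))-\delta.\tag{9}$$
Otherwise, take offending segments with $\delta_k\to0$ and convergent endpoints. By (a), the maximum of $\Psi$ along them exceeds the initial value by $o(1)$. The initial value exceeds the final value by at most $\delta_k$. So the claim applies, and (8) contradicts the separation of the gradients.

For (b), mark the first time of the descent. Then mark, successively, each first time at which the gradient is at distance at least $\alpha$ from its value at the previous mark. By (9), there are at most $(\max_Z\Psi-\min_Z\Psi)/\delta$ further marks. Take $J$ larger than this number. One of any $J$ consecutive intervals $(t_j,t_{j+1}]$ contains no mark, and the corresponding window satisfies (b). □

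### 5.2. *Convergence for continuous latencies*

**Proposition 5.1.** *For every $\sigma>0$ there are $\xi_0>0$ and $k_0$, depending only on $\sigma$ and the network, with the following property. If $b\le\xi\le\xi_0$, then in every $k_0$-typical run, from time $t_{k_0}$ on:*

*(i) $|\ell(x(t))-\ell^*|\le\sigma$;*

*(ii) every tight path beats every slack path of its commodity;*

*(iii) every player gives total probability at most $2m^2\xi$ to slack paths.*

**Proof.** Take $\Psi=\Phi$ and $Z=X$. Let $\Delta$ consist of the differences $\mathbf 1_{P'}-\mathbf 1_P$ of incidence vectors of paths in the same commodity. For $p\in\mathbb R^E$, put $p_P=\sum_{e\in P}p_e$. By (6) and antisymmetry,
$$\langle p,x(t)-x(s)\rangle=\sum_iw_i\sum_{P,P':\,p_{P'}>p_P}(p_{P'}-p_P)\,Y_i^{P\to P'}(s,t).\tag{10}$$
If (7) holds with $\delta\ge3\xi$, then $P$ beats $P'$ in every term. By (T1), the sum is at most $O(\xi)|p|$. The steps of $x$ have length $O(b)$. Hence $x(\cdot)$ is an $O(\xi)$-descent.

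Let $\alpha>0$, take $\delta$ and $J$ from Theorem 2, and take $\xi_0$ so small that $x(\cdot)$ is a $\delta$-descent. On one of the first $J$ windows, $\ell(x(\cdot))$ varies by at most $2\alpha$. Let $t$ be the end of that window.

A path whose latency at time $t$ exceeds the minimum in its commodity by more than $4\alpha\sqrt{|E|}+3\xi$ is beaten on the whole window. By (T2), it carries mean flow at most $\xi$ at time $t$. Convexity now gives, at $x=x(t)$,
$$\Phi(x)-\Phi(x^*)\le\langle\ell(x),x-x^*\rangle\le\sum_c\sum_{P\in\mathcal P_c}f_P\Big(\ell_P(x)-\min_{P'\in\mathcal P_c}\ell_{P'}(x)\Big)=O(\alpha+\xi).$$
By Theorem 2(a), $\Phi(x(u))-\Phi(x^*)=O(\alpha+\xi)$ for all $u\ge t_J$. The set $X$ is compact and all minimizers have latencies $\ell^*$. So (i) holds from $t_J$ on, if we choose first $\alpha$ and then $\xi_0$ small enough.

We may assume that $\sigma$ and $\xi_0$ are small compared with every positive difference between equilibrium path latencies. Then (ii) also holds from $t_J$ on.

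Put $k_0=J+1$. By (T2), each player gives probability at most $m\xi$ to slack paths at time $t_{k_0}$. By (6) and (T1), this probability never exceeds that value by more than $m^2\xi$ afterwards. This proves (iii). □

### 5.3. *The accuracy in regular networks*

Theorem 2 gives no rate. In a regular network we obtain one by applying it at every scale around the equilibrium.

**Proposition 5.2.** *In a regular network there is $\xi_1>0$ with the following property. For each $\xi\le\xi_1$ there is $k$, depending only on $\xi$ and the network, such that every $k$-typical run with $b\le\xi$ satisfies, from time $t_k$ on, properties (ii) and (iii) above and*
$$|\ell_P(x(t))-\ell_P(x^*)|=O(\xi)\qquad\text{for every tight path }P.$$

**Proof.** Let $E_1$ be the set of edges of tight paths with nonconstant latency. If $E_1$ is empty, Proposition 5.1 suffices. Otherwise put $\omega_e=\sqrt{\ell_e'(x_e^*)}>0$ for $e\in E_1$, and define
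$$z=\big(\omega_e(x_e-x_e^*)\big)_{e\in E_1},\qquad v_P=\big(\omega_e\mathbf 1_{e\in P}\big)_{e\in E_1}.$$
For tight paths,
$$\ell_P(x)=\ell_P(x^*)+\langle v_P,z\rangle+O(|z|^2).\tag{11}$$

Apply Theorem 2 to $\Psi=\frac12|\cdot|^2$ on the unit ball. The directions are the vectors $v_{P'}-v_P$, for tight paths $P,P'$ of the same commodity. Choose a small $\alpha>0$, obtain $\delta$ and $J$, and then choose $\theta\in(0,\alpha]$ small in terms of $\delta$. All these constants depend only on the network.

For $e\in E_1$, the point $x_e^*$ is the only one at which $\ell_e$ takes the value $\ell_e^*$. Hence Proposition 5.1, with $\sigma$ small, gives $|z(t)|\le\theta$ for $t\ge t_{k_0}$, together with (ii) and (iii). Let $\xi_1$ be the corresponding $\xi_0$. We prove the following halving statement.

> Let $j\ge k_0$, $j+J\le k$ and $\xi/\theta\le R\le\theta$. If $|z(t)|\le R$ for all $t\ge t_j$, then $|z(t)|\le R/2$ for all $t\ge t_{j+J}$.

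*Step 1: the sequence $z(t)/R$, $t\ge t_j$, is a $\delta$-descent.* Its steps have length $O(b/R)=O(\theta)$, which is at most $\delta$ for small $\theta$.

Consider an interval $[s,t]$ with $s\ge t_j$. By (iii), the probability of each slack path changes by $O(\xi)$. By (ii) and (T1), each transfer of a player from a tight path to a slack path is at most $\xi$. By (6) and (iii), the sum of these transfers is at least $-2m^2\xi$. Thus each of them has absolute value $O(\xi)$. As in (10), we obtain
$$\langle p,z(t)-z(s)\rangle=\sum_iw_i\sum_{\substack{P,P'\text{ tight}\\ \langle p,v_{P'}-v_P\rangle>0}}\langle p,v_{P'}-v_P\rangle\,Y_i^{P\to P'}(s,t)+O(\xi)|p|.$$

Suppose that (7) holds for $z/R$. For every pair in this sum and $s\le u<t$, equation (11) gives
$$\ell_{P'}(x(u))-\ell_P(x(u))\ge\delta R-O(R^2)\ge3\xi$$
when $\theta$ is small. By (T1), $\langle p,z(t)-z(s)\rangle\le O(\xi)|p|\le\delta R|p|$, as required.

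*Step 2: a time at which $z$ is small.* By Theorem 2(b), $z$ varies by at most $2\alpha R$ on one of the next $J$ windows. Let $z$ and $f$ now denote the values at the end of this window. For each path put
$$\lambda_P=\langle v_P,z\rangle-\min_{P'}\langle v_{P'},z\rangle,$$
where the minimum is over the tight paths of its commodity. Then $|\lambda_P|=O(R)$, and $\lambda_P\ge0$ for tight $P$.

Since $R^2\le\alpha R$ and $\xi\le\alpha R$, equation (11) gives a network constant $C_1$ such that every tight path with $\lambda_P>C_1\alpha R$ is beaten on the window. By (T2), such a path has $f_P\le\xi$.

Hoffman's theorem [12] states that the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times its largest violation. Apply it to the feasible flows that vanish on slack paths and have loads $x_e^*$ on $E_1$. A Wardrop equilibrium solves this system, and $f$ violates it by $O(R)$. So some solution $f'$ has $|f-f'|=O(R)$.

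We have $z=\sum_P(f_P-f_P')v_P$, and the two flows meet the same demands. Therefore
$$|z|^2=\sum_P(f_P-f_P')\lambda_P.$$
There are three kinds of terms.

- A tight path with $\lambda_P\le C_1\alpha R$ contributes $O(\alpha R^2)$.
- Any other tight path contributes at most $f_P\lambda_P=O(\xi R)$.
- A slack path has $f_P'=0$ and contributes $O(\xi R)$, by (iii).

Thus $|z|^2=O(\alpha R^2)$. By Theorem 2(a), at all later times $|z(t)|^2\le O(\alpha R^2)+2\alpha R^2$. This is at most $R^2/4$ for small $\alpha$, which proves the halving statement.

Let $n\ge0$ be the least integer with $2^{-n}\theta<\xi/\theta$, and put $k=k_0+nJ$. Halving $n$ times from $R=\theta$ gives $|z(t)|\le\xi/\theta$ for all $t\ge t_k$. Equation (11) completes the proof. □

### 5.4. *Two examples and the main result*

The first example shows that the algorithm makes an error of order $w$ even in the affine setting of [1].

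**Proposition 5.3.** *Take two parallel links with latency $\frac14+\frac x2$. For every $n\ge1$ there are a population with $w=1/(n+1)$ and a nonempty open set of fully mixed initial profiles from which the limit of the algorithm has Nash gap $w/4$, with probability tending to $1$ as $b\to0$.*

**Proof.** Take one heavy player of weight $w$ and $2n$ light players of weight $w/2$. Give each light player a *home* link, $n$ players per link. Let $p$ be the probability that the heavy player uses link 1. Let $y_i$ be the probability that light player $i$ leaves home, and put $S=\sum_iy_i$.

In the region $\mathcal U=\{|p-\frac12|\le\frac1{16},\ S\le\frac18\}$, leaving home raises the expected latency of a light player by at least
$$\tfrac12\big(\tfrac w2-w|2p-1|-wS\big)\ge\tfrac w8.$$
The two expected latencies of the heavy player differ by at most $wS/2$. So in $\mathcal U$, the conditional mean increment of $S$ is at most $-bwS/16$, and that of $p$ has absolute value at most $bwS/8$.

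Put $\theta=1/100$ and $t^*=\lceil b^{-3/2}\rceil$. Start with $|p-\frac12|<\theta$ and $S<\theta$. Up to time $t^*$, the martingale parts of $p$ and $S$ have variance $O(n^2\sqrt b)$. By Doob's inequality, both stay in $[-\theta,\theta]$ with probability tending to $1$. On this event, for $t\le t^*$ up to and including the exit time from $\mathcal U$,
$$S(t)+\frac{bw}{16}\sum_{u<t}S(u)\le2\theta,\qquad\Big|p(t)-\frac12\Big|\le2\theta+\frac{bw}8\sum_{u<t}S(u)\le6\theta.$$
Hence there is no exit by time $t^*$.

The drift bound also gives $\mathbb E[S(t^*);\text{ no exit}]\le(1-bw/16)^{t^*}=o(b)$. While all light players stay home, $S$ is multiplied by at most $1-\rho b$ in each round. So the conditional probability that one of them leaves home from time $t^*$ on is at most $S(t^*)/(\rho b)$. With probability tending to $1$, they therefore all end at home.

By Lemma 4.2, the heavy player ends on one link. A light player on that link would gain $w/4$ by moving, and no player would gain more. □

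The second example shows that exact convergence of the differential equation also fails beyond affine latencies.

**Proposition 5.4.** *There is a regular network, with one quadratic latency and otherwise affine latencies, with the following property. For arbitrarily small $w$, there are a population and a nonempty open set of fully mixed initial profiles from which the solution of (2) has Nash gap above $w/50$ at arbitrarily large times.*

**Proof.** Take three edges with
$$3\ell_1(x)=x^2+\tfrac14,\qquad3\ell_2(x)=x,\qquad3\ell_3(x)=x+\tfrac34.$$
Commodity I has the admissible paths $\{1\}$ and $\{2\}$. Commodity II has $\{1,2\}$ and $\{3\}$. Both demands are $\frac12$, and $x^*=(\frac12,\frac12,\frac14)$. In this proof, *cost* means three times the latency.

Let $u>0$ be small. Commodity I has a special player of weight $2u$, who uses $\{1\}$ with probability $p$. Commodity II has a special player of weight $w=12u$, who uses $\{1,2\}$ with probability $q$.

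All other players are *residents*, each with a home path. We require that residents at home put the loads $\frac12+s_1$ and $\frac12+s_2$ on edges 1 and 2, where
$$s_1-s_2=-37u^2,\qquad\tfrac32(s_1+s_2)=-27u-17u^2.$$
Thus $s_1$ and $s_2$ equal $-9u+O(u^2)$. This requirement determines the resident flow on each of the four paths, which is $\frac14+O(u)$. On edge 3 it equals $\frac14-13u-\frac12(s_1+s_2)$. Split these flows into residents of weight $u+O(u^2)$ in commodity I and $6u+O(u^2)$ in commodity II.

Consider first the face of $K$ on which all residents are at home. For the two special players, the expected cost of the first path minus that of the second is, respectively,
$$12u^2(1-2q)+O(u^3)\qquad\text{and}\qquad8u^2(2p-1)+O(u^3).$$
These differences are affine in $q$ and in $p$. On the face, (2) therefore reads
$$\dot p=c_1p(1-p)(q-\bar q),\qquad\dot q=-c_2q(1-q)(p-\bar p),$$
with $c_1,c_2>0$ and $\bar p,\bar q=\frac12+O(u)$. Its nonconstant interior orbits are the closed level curves of
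$$H=-c_2\log\big(p^{\bar p}(1-p)^{1-\bar p}\big)-c_1\log\big(q^{\bar q}(1-q)^{1-\bar q}\big).$$

Let $g_j(p,q)$ be the extra cost for resident $j$ of leaving home, on this face. At $(\bar p,\bar q)$ the mean loads are $(\frac12-2u,\frac12-2u,\frac14+2u)+O(u^2)$. Up to $O(u^2)$, the value $g_j(\bar p,\bar q)$ is therefore $u$ in commodity I, $12u$ for home path $\{1,2\}$, and $6u$ for home path $\{3\}$. Fix $u$ small, so that all these values are positive.

The function $g_j$ is affine in each variable. So $g_j-g_j(\bar p,\bar q)$ is a linear combination of $q-\bar q$, $p-\bar p$ and $p(q-\bar q)$. On the face, these are constant multiples of the time derivatives of $\log\frac p{1-p}$, $\log\frac q{1-q}$ and $\log(1-p)$.

Let $y_j$ be the probability that resident $j$ leaves home, and put $S=\sum_jy_j$. It follows that there are smooth functions $\Gamma_j$ on $(0,1)^2$ such that, along interior solutions,
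$$\frac d{dt}\big(\log y_j+\Gamma_j(p,q)\big)=-\tfrac13g_j(\bar p,\bar q)+O_u(S),\qquad\dot H=O_u(S),$$
where the constants may depend on $u$.

Choose $H_0$ so large that every level curve with $|H-H_0|\le1$ reaches $p\ge0.95$. Start with $|H-H_0|<\frac12$ and $S$ very small. While $|H-H_0|\le1$, the functions $\Gamma_j$ are bounded. While in addition $S$ is below a small fixed threshold, we get $S(t)\le C'S(0)e^{-c't}$ for some $C',c'>0$. The total change of $H$ is then at most a constant times $S(0)$. For small $S(0)$, both conditions therefore persist forever, $S\to0$, and $H$ converges.

The limit set is a nonempty invariant subset of one closed orbit, so it is that whole orbit. At a point of it with $p\ge0.95$, a resident with home path $\{1\}$ would reduce its expected latency by
$$\tfrac13(4p-3)u+O(u^2)>\tfrac u4>\tfrac w{50}$$
by moving. □

We can now state the main result.

**Theorem 3.** *Fix a network with continuous nondecreasing latencies, and let $\varepsilon\in(0,1]$. There is $w_0>0$ such that, for every $\eta\in(0,1)$, there are $T,M,\kappa>0$ with the following property.*

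*Take any number $N$ of players with weights at most $w_0$, any initial profile whose coordinates are all at least $\eta$, and any step $b\in(0,\frac12]$. Then, with probability at least*
$$1-MN^3e^{-\kappa/b},$$
*both of the following hold:*

1. *$Q(t)$ is an $\varepsilon$-Nash equilibrium for every $t\ge T/b$.*
2. *$Q(t)$ converges to a pure $\varepsilon$-Nash equilibrium in which every player uses a tight path.*

*The solution of (2) from the same initial profile is an $\varepsilon$-Nash equilibrium at every time after $T$.*

*If the network is regular, one can take $w_0=\varepsilon/C$, where $C$ depends only on the network. Thus, for all weights and every fully mixed initial profile, the algorithm converges to a pure $Cw$-Nash equilibrium with probability tending to $1$ as $b\to0$. Over the class of regular networks, $Cw$ cannot be replaced by $o(w)$, either for the algorithm or for equation (2).*

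**Proof.** Suppose that, at some time, properties (ii) and (iii) of Proposition 5.1 hold and every tight path has latency within $\varepsilon'$ of its equilibrium value. By Lemma 3.1, if $\zeta(w)\le\xi$, the Nash gap is then at most
$$2\varepsilon'+2\xi+2m^2\xi.\tag{12}$$

For a general network, apply Proposition 5.1 with $\sigma=\varepsilon/(4\sqrt{|E|})$, so that $\varepsilon'=\varepsilon/4$. Put $k=k_0$. Choose $\xi\le\xi_0$ such that (12) is less than $\varepsilon$, and choose $w_0$ such that $\zeta(w)\le\xi$ for $w\le w_0$.

For a regular network, take $k$ from Proposition 5.2. Then (12) is $O(\xi)$, so it is less than $\varepsilon$ when $\xi$ is a small constant multiple of $\varepsilon$. Since $\zeta(w)=O(w)$, we can take $w_0=\varepsilon/C$.

None of these choices depends on $\eta$. Let $T=T(\xi,\eta,k)$, and take $M,\kappa$ from Theorem 1. Enlarge $M$ so that the probability bound is trivial for $b>\xi$. For $b\le\xi$, every $k$-typical run satisfies assertion 1.

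By Lemma 4.2, the limit exists and is pure almost surely. In a typical run its gap is at most $\varepsilon$, by continuity. It uses no slack path, by (iii) and the inequality $2m^2\xi<1$. This proves assertion 2.

The set of $\varepsilon$-Nash equilibria is closed. Letting $b\to0$ in $Q(\lfloor v/b\rfloor)$, for fixed $v>T$, therefore gives the statement about (2). The statement for all weights follows by taking $\varepsilon=Cw$, and it is trivial if $Cw>1$. Optimality follows from Propositions 5.3 and 5.4. □

**Remark 5.1.** For fixed $\varepsilon$ and $\eta$, a step of order $1/\log N$ suffices, and assertion 1 then holds after a number of rounds of order $\log N$. The step cannot be of larger order. Take two links with constant latencies that differ by more than $\varepsilon$, and a uniform initial profile. The players evolve independently, and each uses the slower link forever with probability at least
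$$\prod_{t\ge0}\big(1-\tfrac12(1-\rho b)^t\big)\ge e^{-1/(\rho b)}.$$
If $b\log N\to\infty$, some player does so with probability tending to $1$.

## 6. Conclusion

The Linear Reward-Inaction algorithm learns pure approximate equilibria in routing games with small players and arbitrary continuous nondecreasing latencies. It needs neither a potential for the finite game, nor added exploration, nor a decreasing step. In regular networks its worst-case error is of the order of the largest weight. The exact convergence obtained in [1] for the differential equation extends neither to the algorithm nor to quadratic latencies.

Two questions are left open. The constants supplied by Theorem 2 come from a compactness argument, and we have no explicit bound on them in terms of the network. We also do not know whether the error remains $O(w)$ when a nonconstant smooth latency on a tight path has zero slope at equilibrium.

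## References

[1] D. Barth, O. Bournez, O. Boussaton and J. Cohen. Distributed learning of equilibria in a routing game. *Parallel Processing Letters*, 19(2), 2009.

[2] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

[4] A. Blum, E. Even-Dar and K. Ligett. Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games. *PODC*, 2006.

[5] O. Bournez and J. Cohen. Learning equilibria in games by stochastic distributed algorithms. arXiv:0907.1916.

[6] O. Candogan, A. Ozdaglar and P. A. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 82:66–90, 2013.

[7] J. Cohen, A. Héliou and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

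[8] G. Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.

[9] Q. Cui, Z. Xiong, M. Fazel and S. S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.

[10] L. Dadi, I. Panageas, S. Skoulakis, L. Viano and V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628.

[11] T. Harks, M. Klimm and R. H. Möhring. Characterizing the existence of potential functions in weighted congestion games. *Theory of Computing Systems*, 49, 2011.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[13] R. Kleinberg, G. Piliouras and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[14] W. Krichene, B. Drighès and A. M. Bayen. Online learning of Nash equilibria in congestion games. *SIAM Journal on Control and Optimization*, 53(2):1056–1081, 2015.

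[15] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[16] P. Mertikopoulos and A. L. Moustakas. Balancing traffic in networks: redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012.

[17] K. Michou, M. Kontalexi and D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861.

[18] M. F. Norman. *Markov Processes and Learning Models*. Academic Press, 1972.

[19] I. Panageas and G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. arXiv:1403.3885.

[20] P. S. Sastry, V. V. Phansalkar and M. A. L. Thathachar. Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information. *IEEE Transactions on Systems, Man, and Cybernetics*, 24(5), 1994.

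[21] J. G. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II*, 1, 1952.

[22] J. W. Weibull. *Evolutionary Game Theory*. MIT Press, 1995.

[23] Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. Preprint, arXiv:2612.40623.
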